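\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tp}{\widetilde{p}}

\begin{document}

\title[A Short Proof for Embarrassingly Parallel MCMC]
      {A Short Proof of the Risk Bound for Embarrassingly Parallel MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Embarrassingly parallel MCMC estimates a posterior by multiplying density
estimates built on separate machines. The main theorem of Neiswanger, Wang and
Xing states that, with $T$ samples per machine from $\beta$-H\"older densities
in $d$ dimensions, this product has mean integrated squared error
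$O(T^{-2\beta/(2\beta+d)})$. In this paper, we give a short, self-contained
proof that computes neither the bias nor the variance of the product. We
exchange its factors one at a time, and use the fact that the root-mean-square
norm is multiplicative on independent random variables. The resulting pointwise
bound is integrable over all of $\R^d$, which the original bound is not. We also
prove the semiparametric version of the theorem on bounded domains, and show
that it is false without a restriction on the tails.
\end{abstract}

\maketitle

\section{Introduction}
When data are divided among $M$ machines, the posterior density is proportional
to a product $p_1\cdots p_M$ of \emph{subposteriors}, each of which can be
sampled on one machine. Neiswanger, Wang and Xing \cite{NWX} estimate each factor
from its samples and multiply the estimates. Their main theorem
\cite[Theorem~5.3]{NWX} says that this product converges at the usual
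nonparametric rate for a single density.

Existing analyses of this estimator \cite{WKP,NWX,MS} take three steps. They
expand the bias of the product, expand its variance, and combine the two. In
\cite{NWX} the resulting bounds do not decay in the parameter $\theta$, so they
can be integrated only over a set of finite volume. The analysis in \cite{MS}
covers the whole real line, using longer expansions and stronger assumptions.

Our aim is a proof with three properties:
\begin{enumerate}
  \item One application of the triangle inequality replaces the three steps.
  \item The bounds on a single factor, which \cite{NWX} quotes, are proved.
  \item Unbounded domains need no further assumption or argument.
\end{enumerate}
The obstacle in the earlier proofs is that bias and variance are not
multiplicative. The root-mean-square norm is multiplicative on independent
factors, so we work with it throughout.

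The statement in \cite{NWX} leaves some hypotheses implicit, and its most literal
reading is false. For example, a Gaussian kernel cannot give the claimed rate
when $\beta>2$. We state these hypotheses explicitly.

Below we (1) define the estimators, (2) prove the theorem for all $\beta$, $d$ and
$M$, (3) treat the semiparametric estimator and give counterexamples to broader
readings of the theorem, and (4) compare the proof with earlier ones. The proof
of the theorem is contained entirely in Section~\ref{sec:theory}.

\section{Combining Subposterior Estimates}
Machine $m$ holds $T$ samples $\theta^m_1,\ldots,\theta^m_T$ from a density $p_m$
on $\R^d$. All $MT$ samples are independent, as is implicit in the analysis in
\cite{NWX}. Given a kernel $K$ and a bandwidth $h$, put $K_h(u)=h^{-d}K(u/h)$ and
\[
  \hp_m(\theta)=\frac1T\sum_{t=1}^T K_h(\theta-\theta^m_t).
\]
The \emph{nonparametric} estimator of $p_1\cdots p_M$ is $\hp_1\cdots\hp_M$.

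The \emph{semiparametric} estimator is $\tp_1\cdots\tp_M$, whose factors are the
estimators of Hjort and Glad \cite{HG},
\[
  \tp_m(\theta)=\frac1T\sum_{t=1}^T K_h(\theta-\theta^m_t)\,
      \frac{\widehat f_m(\theta)}{\widehat f_m(\theta^m_t)}.
\]
Here $\widehat f_m$ is the normal density with the sample mean $\widehat\mu_m$ and
sample covariance $\widehat\Sigma_m$ of machine $m$. It is almost surely well
defined when $T>d$.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Assumptions and notation}
Fix $\beta,L,b>0$, and let $\ell$ be the largest integer strictly less than
$\beta$.\footnote{This is the meaning of $\lfloor\beta\rfloor$ in \cite{Tsy}.
Taking $\ell=\beta$ for integer $\beta$ gives nothing more. Along any line, the
$\beta$th derivative of $p$ then has bounded oscillation, and it cannot stay away
from zero because $p$ is bounded. It is therefore bounded, and $p$ lies in our
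class with $L$ multiplied by a constant.} The H\"older class $\Sigma(\beta,L)$
consists of the $\ell$ times differentiable functions $f$ on $\R^d$ with
\[
  |\partial^\alpha f(\theta)-\partial^\alpha f(\theta')|
  \le L|\theta-\theta'|^{\beta-\ell}
  \qquad\text{for all $\theta,\theta'$ and all $|\alpha|=\ell$.}
\]
As in \cite{NWX}, the subposteriors are H\"older and bounded. We write
$\mathcal P$ for the set of probability densities $p\in\Sigma(\beta,L)$ with
$p\le b$.

The kernel is bounded and satisfies the standard conditions behind the bias bound
quoted in \cite{NWX}:
\[
  \int K=1,\qquad \int |u|^\beta|K(u)|\,du<\infty,\qquad
  \int u^\alpha K(u)\,du=0\quad(1\le|\alpha|\le\ell).
\]
The Gaussian kernel qualifies when $\beta\le2$, and such kernels exist for every
$\beta$ (take products of the kernels in \cite[Section~1.2]{Tsy}).

Throughout, $0<h\le1$ and $h\asymp T^{-1/(2\beta+d)}$, so that
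$1/(Th^d)\asymp h^{2\beta}$. The symbol $\lesssim$ hides constants that do not
depend on $T$, on $\theta$, or on the densities in $\mathcal P$. For a random
variable $Y$, let $\|Y\|=(\E Y^2)^{1/2}$. Then $\|YZ\|=\|Y\|\,\|Z\|$ when $Y$ and
$Z$ are independent. We always apply this norm at a fixed $\theta$, which we often
omit.

\subsection{Risk of the density product estimate}
We begin with the textbook calculation for one factor \cite[Section~1.2]{Tsy},
keeping track of the function $q_m=|K_h|*p_m$. Note that $q_m\le b\int|K|$ and
$\int q_m=\int|K|$.

\begin{lemma}\label{lem:one}
If $p_m\in\mathcal P$, then at every $\theta\in\R^d$,
\[
  \|\hp_m-p_m\|\lesssim h^\beta
  \qquad\text{and}\qquad
  \|\hp_m\|^2\lesssim q_m .
\]
\end{lemma}

\begin{proof}
Let $f\in\Sigma(\beta,L)$ have Taylor polynomial $Q$ of degree $\ell$ at $\theta$.
Then $|f(x)-Q(x)|\lesssim|x-\theta|^\beta$, and the conditions on $K$ give
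\begin{equation}\label{eq:bias}
  |K_h*f(\theta)-f(\theta)|
  =\Big|\int K(u)\,(f-Q)(\theta-hu)\,du\Big|\lesssim h^\beta .
\end{equation}
The estimator $\hp_m$ is an average of $T$ independent terms with mean $K_h*p_m$,
so
\begin{equation}\label{eq:var}
  \V[\hp_m]\le\frac{K_h^2*p_m}{T}\le\frac{\sup|K|}{Th^d}\,q_m
  \lesssim h^{2\beta}q_m .
\end{equation}
Since $q_m\lesssim1$, these two bounds give the first claim. For the second,
$\|\hp_m\|^2\le q_m^2+\V[\hp_m]\lesssim q_m$.
\end{proof}

We now pass directly to the risk of the product. One factor supplies the rate,
and the others supply integrability.

\begin{theorem}\label{thm:main}
Let $M\ge2$ and $\X=\R^d$, or let $M\ge1$ and let $\X\subset\R^d$ have finite
volume. If $h\asymp T^{-1/(2\beta+d)}$ and $0<h\le1$, then
\[
  \sup_{p_1,\ldots,p_M\in\mathcal P}
  \E\left[\int_\X\big(\hp_1\cdots\hp_M(\theta)-p_1\cdots p_M(\theta)\big)^2
  d\theta\right]
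  \le\frac{c}{T^{2\beta/(2\beta+d)}}
\]
for a constant $c$ that does not depend on $T$.
\end{theorem}

\begin{proof}
The error is the telescoping sum
$\sum_m\hp_1\cdots\hp_{m-1}(\hp_m-p_m)\,p_{m+1}\cdots p_M$. The factors of each
term are independent, so the triangle inequality gives
\begin{equation}\label{eq:key}
  \|\hp_1\cdots\hp_M-p_1\cdots p_M\|
  \le\sum_{m=1}^M\|\hp_1\|\cdots\|\hp_{m-1}\|\;\|\hp_m-p_m\|\;p_{m+1}\cdots p_M .
\end{equation}
Let $g=\sum_m(p_m+q_m)$, so that $g\lesssim1$ and $\int g\lesssim1$. In each term,
Lemma~\ref{lem:one} shows that $\|\hp_m-p_m\|\lesssim h^\beta$ and that each of
the other $M-1$ factors is $\lesssim\sqrt g$. Squaring and integrating,
\[
  \E\int_\X(\hp_1\cdots\hp_M-p_1\cdots p_M)^2
  \lesssim h^{2\beta}\int_\X g^{M-1}
  \lesssim h^{2\beta}\asymp T^{-2\beta/(2\beta+d)}. \qedhere
\]
\end{proof}

\section{Theorem Scope}
Nothing in this section is needed for Theorem~\ref{thm:main}. We record which
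other readings of \cite[Theorem~5.3]{NWX} follow from the same inequality, and
which are false.

\subsection{Other estimators of the factors}
\label{sec:other}
Inequality \eqref{eq:key} uses only independence between machines. Suppose that
arbitrary estimators of the factors satisfy
\begin{equation}\label{eq:premise}
  \|\tp_m-p_m\|\lesssim h^\beta\quad\text{on a set $\X$ of finite volume.}
\end{equation}
Then $\|\tp_m\|\lesssim1$ on $\X$, so \eqref{eq:key} alone gives the risk bound
over $\X$. In \cite{NWX} the semiparametric estimator is covered by taking such
pointwise bounds as given. Under that premise there is nothing more to prove. For
completeness, we verify the premise when the parameter space is bounded.

\begin{proposition}\label{prop:semi}
Let $\X$ be a fixed bounded measurable set and let $T>d$. The semiparametric
estimators satisfy \eqref{eq:premise}, and hence their product satisfies the
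bound of Theorem~\ref{thm:main}, uniformly over densities in $\mathcal P$ that
vanish outside $\X$.
\end{proposition}

\begin{proof}
We may enlarge $\X$ to a ball $\{|x|\le R\}$. Drop the index $m$, fix
$\theta\in\X$, and put $r(x)=\widehat f(\theta)/\widehat f(x)$. By
Lemma~\ref{lem:one}, it suffices to show that $\|\tp-\hp\|\lesssim h^\beta$. Let
$G$ be the event $\widehat\Sigma\succeq\delta^2I$, for a constant $\delta>0$
chosen below.

On $G$, the derivatives of $r$ up to order $\ell+1$ are bounded on $\X$ by a
constant. Expanding $r$ about $\theta$, where it equals $1$, gives
\[
  |\tp-\hp|\,\mathbf 1_G\lesssim
  \sum_{1\le|\alpha|\le\ell}
  \Big|\frac1T\sum_tK_h(\theta-\theta_t)(\theta_t-\theta)^\alpha\Big|
  +\frac1T\sum_t|K_h(\theta-\theta_t)|\,|\theta_t-\theta|^\beta .
\]
Each average on the right has variance $\lesssim h^{2\beta}$, as in
\eqref{eq:var}. The last has mean at most $bh^\beta\int|u|^\beta|K|$. The average
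indexed by $\alpha$ has mean $K_h*\psi(\theta)$, where
$\psi(x)=(x-\theta)^\alpha p(x)$. Since $p$ is H\"older and vanishes outside $\X$,
its derivatives up to order $\ell$ are uniformly bounded, so Leibniz's rule puts
$\psi$ in $\Sigma(\beta,C)$ for a constant $C$. As $\psi(\theta)=0$, this mean is
$O(h^\beta)$ by \eqref{eq:bias}. Hence $\|(\tp-\hp)\mathbf 1_G\|\lesssim h^\beta$.

We always have
$(\theta_t-\widehat\mu)(\theta_t-\widehat\mu)^\top\preceq T\widehat\Sigma$. Thus
$r(\theta_t)\le e^{T/2}$, and $|\tp-\hp|\lesssim h^{-d}e^{T/2}\lesssim Te^{T/2}$.
It remains to choose $\delta$ so that $\mathbb P(G^c)\lesssim e^{-2T}$, for then
$\|(\tp-\hp)\mathbf 1_{G^c}\|\lesssim Te^{-T/2}\lesssim h^\beta$.

On $G^c$, some function $\lambda(x)=v\cdot x-a$, with $|v|=1$ and $|a|\le R$,
satisfies $\sum_t\lambda(\theta_t)^2\le\delta^2T$. Fix a finite $\delta$-net of
these functions in the uniform norm on $\X$; its size does not depend on $T$. On
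$G^c$, some member of the net satisfies
$\sum_t\lambda(\theta_t)^2\le4\delta^2T$. For fixed $\lambda$, the variable
$\lambda(\theta_1)$ has density at most $b(2R)^{d-1}$, so Markov's inequality
bounds the probability of this event by
\[
  e^{4T}\big(\E\,e^{-\lambda(\theta_1)^2/\delta^2}\big)^T
  \le\big(e^4\sqrt\pi\,b\,(2R)^{d-1}\delta\big)^T .
\]
Choose $\delta$ to make the right side $e^{-2T}$, and sum over the net.
\end{proof}

\subsection{Other smoothness assumptions}
The bound $\|\hp_m\|^2\lesssim q_m\lesssim1$ did not use smoothness. For any
densities bounded by $b$ and any measurable $\X$, inequality \eqref{eq:key}
therefore gives
\[
  \E\int_\X(\hp_1\cdots\hp_M-p_1\cdots p_M)^2
  \lesssim\sum_{m=1}^M\E\int_\X(\hp_m-p_m)^2 .
\]
So if the nonparametric theorem holds for one machine under some other smoothness
assumption, it holds for every $M$ under that assumption.

\subsection{Readings that fail}
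In the following examples $d=1$, the kernel is Gaussian, and all subposteriors
equal one density $p$. The constants $L$ and $b$ are fixed and large enough for
the example, and $T\to\infty$. In each case we use the fact that the risk is at
least the integrated squared bias $\int_\X((\E\hp)^M-p^M)^2$, with $\tp$ in place
of $\hp$ in the last example.

\subsubsection{A Gaussian kernel with $\beta>2$}
Let $p$ be the $\mathcal N(0,1)$ density, so that $\E\hp$ is the
$\mathcal N(0,1+h^2)$ density. Then
$h^{-2}((\E\hp)^M-p^M)\to\frac M2(\theta^2-1)p^M$ pointwise. By Fatou's lemma the
risk is $\gtrsim h^4$, which is not $O(h^{2\beta})$.

\subsubsection{Smoothness only inside $\X$}
Let $p$ be uniform on $\X=[0,1]$. On $[0,h]$ we have $\E\hp\le\Phi(1)<1$, where
$\Phi$ is the standard normal distribution function. The risk is $\gtrsim h$,
which is not $O(h^{2\beta})$ when $\beta>1/2$.

\subsubsection{One machine on an unbounded domain}
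\label{sec:one}
Let $M=1$, $\beta=2$ and $\X=\R$. Let $w$ be the $\mathcal N(0,h^{-4})$ density,
and put $p(\theta)=w(\theta)(1+\sin(\theta/h))$. This is a density because $w$ is
even. From $w\le h^2$, $|w'|\le h^4$ and $|w''|\le h^6$ we get $p\le2$,
$|p''|\le5$, and
\[
  \E\hp(\theta)-p(\theta)=(e^{-1/2}-1)\,w(\theta)\sin(\theta/h)+O(h^5)
\]
uniformly in $\theta$. Since $w\asymp h^2$ on $[0,h^{-2}]$, the risk is
$\gtrsim h^2$, which is not $O(h^4)$. Any proof of the theorem on $\R^d$ must
therefore use $M\ge2$.

\subsubsection{The semiparametric estimator on an unbounded domain}
Let $p$ be Student's density with three degrees of freedom, and take $\X=\R$,
$\beta=2$ and $h=T^{-1/5}$. Let $A$ be the event that
$\theta_1\in[\sqrt T+2,\sqrt T+3]$ and $\sum_{t\ge2}\theta_t^2\le6T$. The density
$p$ has tails of order $\theta^{-4}$ and second moment $3$, so independence and
Markov's inequality give $\mathbb P(A)\gtrsim T^{-2}$. On $A$, both
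$|\widehat\mu|$ and $\widehat\Sigma$ are bounded by constants. There is thus a
$c_0>0$ such that, on $A$, for large $T$ and all $\theta\in[\sqrt T,\sqrt T+1]$,
\[
  \frac{\widehat f(\theta)}{\widehat f(\theta_1)}
  =\exp\frac{(\theta_1-\theta)(\theta_1+\theta-2\widehat\mu)}{2\widehat\Sigma}
  \ge e^{c_0\sqrt T}.
\]
All terms of $\tp$ are nonnegative. Keeping only the first, we get
\[
  \E\tp(\theta)\gtrsim T^{-3}\exp\big(c_0\sqrt T-\tfrac92T^{2/5}\big)
\]
on this interval. The risk therefore tends to infinity, for every $M$.

\section{Related Work}
The theorem is due to Neiswanger, Wang and Xing \cite{NWX}, and theirs is the
shortest earlier proof that we know. Their Lemma~5.1 bounds the bias of the
product by a polynomial of degree $M$ in $h^\beta$. Their Lemma~5.2 bounds its
variance by a polynomial of degree $M$ in $1/(Th^d)$. A third calculation combines
these and extracts the leading terms. As Section~\ref{sec:other} shows,
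inequality \eqref{eq:key} does the work of all three from the same premises. The
function $g$ is needed only for domains of infinite volume, which their argument
does not reach.

White, Kypraios and Preston \cite{WKP} had earlier used the bias and variance of a
product of kernel estimates to argue for its consistency, without a rate.
Miroshnikov and Savelev \cite{MS} carry out both expansions in detail on the real
line, for $C^3$ densities with bounded, integrable derivatives. Their longer
analysis also identifies the leading term of the risk, which ours does not.
Products of histograms \cite{WGHD} and of logspline estimates \cite{KMC} have been
analyzed on compact domains.

The ingredients of our proof are classical. Telescoping a difference of products
is familiar from the central limit theorem \cite[Section~27]{Bil}. In parallel
MCMC it has been applied to deterministic approximation errors by Wang and Dunson
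\cite{WD} and by Buchholz, Ahfock and Richardson \cite{BAR}, and to products of
moments in \cite[Lemma~4.1]{MS}. Our contribution is to apply it to the random
error itself in the root-mean-square norm, and to let the remaining factors
provide an integrable weight. The loss of rate for a single H\"older density on
the line, illustrated in Section~\ref{sec:one}, is known from the work of Juditsky
and Lambert-Lacroix \cite{JL}.

\section{Discussion and Future Work}
We have derived the risk bound for the density product estimator from one
calculation for a single kernel estimate and one triangle inequality.
Independence within a machine entered Theorem~\ref{thm:main} only through
\eqref{eq:var}. Suppose instead that machine $m$ runs a stationary Markov chain
whose transition operator has norm at most $1-\gamma$ on the mean-zero functions
in $L^2(p_m)$, for a fixed $\gamma>0$. Summing covariances multiplies the bound
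\eqref{eq:var} by at most $2/\gamma$, so the theorem still holds (see \cite{AKW}
for single kernel estimates under a spectral gap).

Like the original, the theorem concerns the unnormalized product for fixed $M$,
and it says nothing about the mixing of a sampler that targets this product. A
natural next question is which tail conditions can replace bounded support in
Proposition~\ref{prop:semi}.

\end{document}
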